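\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Sfree}{S_{\mathrm{free}}}
\newcommand{\Sgoal}{S_{\mathrm{goal}}}

\title{A Short Proof of Asymptotic Optimality for the Uniform Control-Sampling Planner on Lipschitz Continuous Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A motion planner can avoid steering functions by repeatedly choosing a node of its tree uniformly at random and applying a random control input. Papadopoulos, Kurniawati and Patrikalakis showed that this planner, run without pruning, approaches the optimal cost when the dynamics and the cost are Lipschitz continuous, the optimal control is smooth, its path has positive clearance, and the integration time is chosen suitably. Earlier proofs place milestones along the optimal trajectory and show that the tree reaches them one after another. We give a proof without milestones. The length of time for which the tree follows the optimal control is bounded, so its expected increments have a bounded sum, and this one inequality forces the failure probability to zero. The argument gives any prescribed accuracy for a small enough constant integration time, and almost sure convergence for uniformly sampled or slowly vanishing integration times. For a constant integration time, a separate short argument removes the logarithmic factors from the original convergence rate.
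\end{abstract}

\section{Introduction}

This paper concerns optimal motion planning for robots whose dynamics can be simulated forward but for which no steering function is available. The task is to find a control input of least cost that takes the robot from its initial state to a goal region without collision.

The most basic planner for this task grows a tree by applying a random control input at a uniformly chosen node. \citet{PKP} proved that it is asymptotically optimal, assuming Lipschitz continuous dynamics and cost and a twice differentiable optimal control with positive clearance. Their Theorem 1 says that the tree comes to contain a control sequence close to a discretization of the optimal control. Their Theorem 2 deduces convergence of the cost.

We prove both theorems by watching one number: the longest time $X_j$ for which some branch of the tree follows the optimal control after $j$ iterations. It never exceeds the duration $T$ of that control. Until it is close to $T$, iteration $j$ raises it by at least $c/j$ on average, where $c>0$ is a constant if the integration time is constant or uniformly sampled. Hence
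\[
T\;\ge\;\E X_N\;\ge\;c\Big(1+\frac12+\dots+\frac1N\Big)\Pr(X_N\text{ is not yet close to }T),
\]
and the probability on the right tends to zero. This is the whole probabilistic argument. The only other ingredient is Gr\"onwall's inequality.

Our contributions concern the uniform planner without pruning, under the assumptions of \citet{PKP} as made precise in Section~\ref{s:opt}:
\begin{itemize}
\item We give a short, self-contained proof of their two theorems. It needs the optimal control only to be continuous. It covers constant, uniformly sampled and vanishing integration times at once, with the condition $\sum_j\Delta_j/j=\infty$ on vanishing times $\Delta_j$. As in their work, a constant integration time must be chosen small according to the desired accuracy.
\item For a constant integration time, we bound the probability of missing an $n$-step control sequence after $N$ iterations by $e^{n-1}(N+1)^{-\rho}$. Here $\rho$ is the probability of sampling one control input within the required tolerance. Their bound has order $N^{-\rho}(\ln N)^{n-1}$. The optimality proof does not use this result.
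\end{itemize}

Section~\ref{s:related} reviews the earlier proofs. Sections~\ref{s:problem} and~\ref{s:planner} define the problem and the planner. Section~\ref{s:analysis} contains the analysis, with the entire optimality proof in Section~\ref{s:opt}, and Section~\ref{s:summary} concludes.

\section{Related Work}
\label{s:related}

Asymptotically optimal sampling-based planning began with the PRM$^*$ and RRT$^*$ algorithms of \citet{KF}, which need a steering function. The planner studied here is a simplification of the expansive space trees of \citet{HLM}, and needs only forward propagation.

\citet{PKP} consider the probability that the first $k$ entries of a discretized optimal control have been matched within $j$ iterations. They derive a recurrence inequality in $j$ and $k$ and find its limit by induction on $k$. Their rate comes from solving a continuous-time version of the recurrence. Two of our ingredients are theirs: the Gr\"onwall comparison of two paths, and the observation that a given node receives a suitable control input at iteration $j$ with probability at least $\rho/j$. We prove both again below.

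In concurrent work, \citet{LLB} proved asymptotic optimality of the same planner with random durations, which they call the naive random tree. Their hypotheses differ: they assume Chow's condition and a piecewise constant reference control. They cover the reference path with balls, bound from below the probability of propagating from one ball to the next (their Theorem 17), and advance through the balls in turn (Theorems 18 and 20). They also show that every node is expanded infinitely often (Theorem 22), and remark that this explains optimality. The shortest earlier argument we know is this last one, as outlined by \citet{BS}. It consists of a covering, a transition estimate, the infinite-expansion property, and an induction along the covering. Our proof needs no covering, no infinite-expansion property and no induction. Its transition estimate is immediate, because we compare control inputs at equal times and never ask an edge to end in a prescribed ball.

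For planners with nearest-neighbor selection, \citet{K19,K20} reduce the passage through the balls to Bernoulli trials and estimate a binomial tail. That argument uses a lower bound on the success probability that does not depend on the iteration, whereas the bound available under uniform selection decays like $1/j$. \citet{MF} show that pruning can remove the very branches on which such proofs rely, and give a modified induction over covering balls for pruned trees.

The probabilistic devices we use are standard elsewhere. Summing the expected progress of a bounded quantity is the additive drift method of \citet{HY}, which builds on \citet{Hajek}; see \citet{Lengler} for a survey. The product over nodes in Section~\ref{s:rate} is adapted from the theory of branching processes, for example \citet{McKean}. What we add is the choice of the progress measure, which makes milestones unnecessary, and the resulting bounds.

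\section{Problem Definition}
\label{s:problem}

Let $S\subseteq\mathbb{R}^d$ be the state space, and let $U\subseteq\mathbb{R}^m$ be the control space, with $0<\Vol(U)<\infty$. We write $\|\cdot\|$ for the $L_1$ norm and $B_r(x)$ for the closed ball of radius $r$ about $x$. Following \citet{PKP}, we call a piecewise continuous control function $\psi:[0,t]\to U$ a \emph{trajectory}. Each trajectory is taken to induce a unique \emph{path} $\gamma_\psi$ through
\begin{equation}
\dot\gamma_\psi(s)=f(\gamma_\psi(s),\psi(s),s),\qquad \gamma_\psi(0)=q_0 .
\label{e:dyn}
\end{equation}
A trajectory is \emph{admissible} if its path stays in the free space $\Sfree$ and ends in the goal region $\Sgoal$. Its cost is $D(\psi)$. The optimal cost $D^*$ is the infimum of $D$ over admissible trajectories.

\section{The Planner that Samples the Control Space Uniformly}
\label{s:planner}

The tree starts with the single node $q_0$. Each node $q$ stores the sequence of control inputs and durations on its branch, and their total duration $t(q)$. Iteration $j=1,2,\dots$ does the following.
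\begin{enumerate}
\item Choose a node $q$ uniformly from the tree.
\item Draw a control input $v$ uniformly from $U$ and an integration time $\Delta_j>0$, independently of each other and of all previous choices.
\item Apply $v$ from $q$ during $[t(q),t(q)+\Delta_j]$. If the resulting path is collision-free, add its endpoint as a child of $q$.
\end{enumerate}
No node is ever removed. This is the variant to which \citet[Section 5]{PKP} confine their proofs. We consider three rules for the integration time:
\begin{itemize}
\item[(C)] \emph{Constant:} $\Delta_j=\Delta t$.
\item[(R)] \emph{Random:} $\Delta_j$ is uniform on $(0,\tau]$ for a fixed $\tau>0$.
\item[(V)] \emph{Vanishing:} $\Delta_j$ is deterministic, $\Delta_j\to0$, and $\sum_j\Delta_j/j=\infty$. An example is $\Delta_j=1/\ln(j+1)$.
\end{itemize}
Let $C_N$ be the least cost of an admissible trajectory in the tree after $N$ iterations, with $C_N=\infty$ if there is none. Then $C_N$ is nonincreasing and $C_N\ge D^*$.

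We count all iterations, including those that end in a collision. Our upper bounds on failure probabilities also hold if only accepted samples are counted, since the $N$th accepted sample comes no earlier than iteration $N$.

\section{Analysis}
\label{s:analysis}

We first show that a branch which follows a given control is collision-free and has nearly the same cost. We then show that the planner produces such a branch of nearly full length. The convergence rate is treated afterwards.

\subsection{Optimality}
\label{s:opt}

Fix an admissible reference trajectory $\phi:[0,T]\to U$ with $T>0$. The case of main interest is an optimal $\phi$. We assume the following.
\begin{itemize}
\item[(A1)] $\phi$ is continuous. Thus $\omega(h)=\sup_{|s-s'|\le h}\|\phi(s)-\phi(s')\|$ tends to $0$ with $h$.
\item[(A2)] The dynamics are Lipschitz continuous: $\|f(x,v,s)-f(x',v',s)\|\le L_p(\|x-x'\|+\|v-v'\|)$.
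\item[(A3)] The cost is Lipschitz continuous: trajectories $\psi,\psi'$ on a common interval $[0,t]$, $t\le T$, satisfy
\[
|D(\psi)-D(\psi')|\le L_D\sup\|\gamma_\psi-\gamma_{\psi'}\|+L_U\sup\|\psi-\psi'\|.
\]
Also, $D(\phi|_{[0,t]})\to D(\phi)$ as $t\to T$.
\item[(A4)] $\phi$ has clearance $\delta>0$: $B_\delta(\gamma_\phi(s))\subseteq\Sfree$ for all $s\in[0,T]$.
\item[(A5)] Control inputs near $\phi$ can be sampled: for every $\epsilon>0$,
\[
\rho=\rho(\epsilon)=\inf_{s\in[0,T]}\frac{\Vol(U\cap B_\epsilon(\phi(s)))}{\Vol(U)}>0 .
\]
\end{itemize}
These include the setting of \citet{PKP}. There $\phi$ is twice differentiable, so that $\omega(h)\le m\alpha h$ for a bound $\alpha$ on the slopes of its coordinates, and they take $L_U=0$ and $\rho=\Vol(B_\epsilon)/\Vol(U)$. They compare only trajectories of the same duration $T$. The last clause of (A3) is not needed in that case; we use it only for branches that end slightly before $T$.

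\begin{Definition}
\label{d:follow}
Let $\epsilon>0$ and $0<h\le T$. A finite sequence of control inputs and durations \emph{follows} $\phi$ if its total duration is at most $T$, each duration is at most $h$, and each input lies within $\epsilon$ of $\phi(s)$, where $s$ is the time at which that input starts. Such a sequence is \emph{complete} if its total duration exceeds $T-h$.
\end{Definition}

We identify a sequence with the piecewise constant trajectory it defines, and use the same two words for the node that stores it. The root follows $\phi$ and is not complete. Put $r=\epsilon+\omega(h)$ and $K=e^{L_pT}-1$. We will require
\begin{equation}
Kr\le\delta ,
\label{e:small}
\end{equation}
which holds for all small enough $\epsilon$ and $h$.

\begin{Lemma}
\label{l:close}
Assume (A1) and (A2). If $u:[0,t]\to U$ follows $\phi$, then $\|u-\phi\|\le r$ and $\|\gamma_u-\gamma_\phi\|\le Kr$ on $[0,t]$. In particular, $u$ is collision-free if (A4) and \eqref{e:small} hold.
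\end{Lemma}

\begin{proof}
Each input is within $\epsilon$ of $\phi$ when it starts, and $\phi$ moves by at most $\omega(h)$ while it is applied. So $\|u-\phi\|\le r$. By \eqref{e:dyn} and (A2), the function $g=r+\|\gamma_u-\gamma_\phi\|$ satisfies $g(s)\le r+L_p\int_0^s g$. Gr\"onwall's inequality gives $g(s)\le re^{L_ps}\le r+Kr$.
\end{proof}

Let $Q_N$ be the probability that the tree has no complete node after $N$ iterations. It is nonincreasing in $N$. Put
\[
a_j=\E\big[\Delta_j\,\mathbf 1\{\Delta_j\le h\}\big].
\]

\begin{thm}
\label{th:prob}
Assume (A1), (A2), (A4), (A5) and \eqref{e:small}. Then for every $N$,
\[
\rho\,Q_N\sum_{j=1}^N\frac{a_j}{j}\;\le\;T .
\]
Hence, if $\sum_j a_j/j=\infty$, then $Q_N\to0$ and a complete node appears with probability one.
\end{thm}

\begin{proof}
Let $X_j\in[0,T]$ be the largest value of $t(q)$ among the nodes that follow $\phi$ after $j$ iterations. It is nondecreasing, $X_0=0$, and $Q_j=\Pr(X_j\le T-h)$.

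Condition on the first $j-1$ iterations, and suppose that $X_{j-1}\le T-h$. The tree has at most $j$ nodes. So with probability at least $\rho/j$, iteration $j$ chooses a following node with $t(q)=X_{j-1}$ and an input within $\epsilon$ of $\phi(X_{j-1})$. If the independent duration $\Delta_j$ is at most $h$, the extended sequence follows $\phi$. It is then added to the tree by Lemma~\ref{l:close}, and $X_j=X_{j-1}+\Delta_j$. Therefore
\[
T\;\ge\;\E X_N\;=\;\sum_{j=1}^N\E[X_j-X_{j-1}]\;\ge\;\sum_{j=1}^N\frac{\rho\,a_j}{j}\,Q_{j-1}\;\ge\;\rho\,Q_N\sum_{j=1}^N\frac{a_j}{j}. \qedhere
\]
\end{proof}

The series $\sum_j a_j/j$ diverges under each of the three rules. Under (C) with $h=\Delta t$ we have $a_j=\Delta t$. For any $h$, we have $a_j=\min(h,\tau)^2/(2\tau)$ under (R), and $a_j=\Delta_j$ for all large $j$ under (V).

Under (C) with $h=\Delta t$, the complete sequences are exactly those with $n=\lfloor T/\Delta t\rfloor$ entries that are $\epsilon$-close, entry by entry, to
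\[
u^*=\big(\phi(0),\phi(\Delta t),\dots,\phi((n-1)\Delta t)\big).
\]
The hypothesis $(\epsilon+m\alpha\Delta t)(e^{L_pT}-1)\le\delta$ of \citet{PKP} implies \eqref{e:small}. So this case of Theorem~\ref{th:prob} gives their Theorem 1. We turn to the cost.

\begin{thm}
\label{th:cost}
Assume (A1)--(A5) and let $\eta>0$. Use rule (R), rule (V), or rule (C) with any $\Delta t$ below a positive threshold depending on $\eta$, $\phi$ and the problem.
\begin{itemize}
\item[(a)] With probability one, the tree eventually contains a trajectory $u$ with $|D(u)-D(\phi)|\le\eta$. Thus the probability that it contains one after $N$ iterations tends to one.
\item[(b)] If $\gamma_\phi(T)$ lies in the interior of $\Sgoal$, then $u$ can be taken admissible, so $\lim_N C_N\le D(\phi)+\eta$ almost surely.
\item[(c)] Suppose that an optimal trajectory satisfies (A1)--(A5) and ends in the interior of $\Sgoal$, or more generally that $D^*$ is the infimum of the costs of such reference trajectories. Then $C_N\to D^*$ almost surely under (R) or (V).
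\end{itemize}
\end{thm}

\begin{proof}
A complete sequence $u$ has duration $t\in(T-h,T]$. By Lemma~\ref{l:close} and (A3),
\begin{align}
|D(u)-D(\phi)|&\le (L_DK+L_U)\,r+|D(\phi|_{[0,t]})-D(\phi)|,\label{e:cost}\\
\|\gamma_u(t)-\gamma_\phi(T)\|&\le Kr+\|\gamma_\phi(t)-\gamma_\phi(T)\|.\nonumber
\end{align}
Both right-hand sides tend to $0$ as $\epsilon,h\to0$, uniformly in $u$. So for all small enough $\epsilon$ and $h$, condition \eqref{e:small} holds, and every complete sequence has cost within $\eta$ of $D(\phi)$ and, in case (b), ends in $\Sgoal$. Fix such $\epsilon$ and $h$, with $h=\Delta t$ under (C). Theorem~\ref{th:prob} gives (a) and (b). For (c), apply (b) with $\eta=1/k$ to references $\phi_k$ with $D(\phi_k)\to D^*$, and use $C_N\ge D^*$.
\end{proof}

Part (a), for an optimal $\phi$ and rule (C), is Theorem 2 of \citet{PKP}. The trajectory found is $\epsilon$-close to $u^*$, and for $t=T$ and $L_U=0$, inequality \eqref{e:cost} gives their error bound $L_D(\epsilon+m\alpha\Delta t)(e^{L_pT}-1)$. Parts (b) and (c) also guarantee arrival in the goal region. This needs some condition on the goal, since random control inputs will in general miss a single point. The second form of (c) allows the optimal path itself to touch an obstacle or to stop on the boundary of the goal.

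\subsection{Convergence Rate}
\label{s:rate}

The optimality proof is now finished. Under (C) and (R) it gives $Q_N=O(1/\ln N)$. We obtain a polynomial rate by using all the nodes that follow $\phi$, not only the most advanced one.

Suppose that the $\Delta_j$ are identically distributed, with $\Pr(\Delta_1\le h)>0$. Let $\theta$ have the law of $\Delta_1$ conditioned on $\Delta_1\le h$. Let $\sigma_k$ be the sum of $k$ independent copies of $\theta$, with $\sigma_0=0$, and put
\[
p=\rho\Pr(\Delta_1\le h),\qquad \nu=\sum_{k\ge0}\Pr(\sigma_k\le T-h).
\]
Thus $\nu$ is the expected number of steps that $\sigma_k$ needs to pass $T-h$. At that moment $\sigma_k\le T$, so Wald's identity gives $\nu\le T/\E\theta$.

\begin{thm}
\label{th:rate}
For such integration times, and under the assumptions of Theorem~\ref{th:prob},
\[
Q_N\le e^{\nu-1}(N+1)^{-p}.
\]
In particular, $Q_N\le e^{n-1}(N+1)^{-\rho}$ under (C) with $h=\Delta t$, and $Q_N\le e^{2T/h-1}(N+1)^{-\rho h/\tau}$ under (R) with $h\le\tau$.
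\end{thm}

\begin{proof}
Fix $N$. For $t\ge0$, define weights $w_j(t)\in[0,1]$ backwards from $w_N(t)=\mathbf 1\{t\le T-h\}$ by
\[
w_{j-1}(t)=w_j(t)\big(1-x_j(t)\big),\qquad x_j(t)=\frac pj\big(1-\E\,w_j(t+\theta)\big).
\]
All the weights vanish for $t>T-h$. Let $W_j$ be the product of $w_j(t(q))$ over the nodes $q$ that follow $\phi$ after $j$ iterations. Then $\E W_N=Q_N$ and $W_0=w_0(0)$.

We claim that $\E W_j\le\E W_{j-1}$. Condition on the first $j-1$ iterations, and let $q$ range over the following nodes present at that point. If one of them is complete, then $W_j=W_{j-1}=0$. Otherwise each $q$ acquires a following child with probability at least $p/j$, and the time of that child is distributed as $t(q)+\theta$. These events are disjoint, and a following node can arise in no other way. So the conditional expectation of $W_j$ is at most
\[
\Big(1-\sum_q x_j(t(q))\Big)\prod_q w_j(t(q))\;\le\;\prod_q\big(1-x_j(t(q))\big)\,w_j(t(q))\;=\;W_{j-1},
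\]
which proves the claim. With $G(t)=\sum_{j=1}^N\frac pj\,w_j(t)$, we obtain
\begin{equation}
Q_N\le w_0(0)=\prod_{j=1}^N\big(1-x_j(0)\big)\le\exp\Big(\E\,G(\theta)-\sum_{j=1}^N\frac pj\Big)\le e^{\E G(\theta)}(N+1)^{-p}.
\label{e:rate}
\end{equation}

It remains to bound $\E\,G(\theta)$. Since $w_j(t)\le1$,
\[
w_j(t)-w_{j-1}(t)=w_j(t)\,x_j(t)\ge\frac pj\big(w_j(t)-\E\,w_j(t+\theta)\big).
\]
Summing over $j$ gives $G(t)-\E\,G(t+\theta)\le\mathbf 1\{t\le T-h\}$. Taking $t=\sigma_k$ and averaging,
\[
\E\,G(\sigma_k)-\E\,G(\sigma_{k+1})\le\Pr(\sigma_k\le T-h).
\]
The function $G$ is bounded and vanishes beyond $T-h$, so $\E\,G(\sigma_k)\to0$. Summing over $k\ge1$ gives $\E\,G(\theta)\le\nu-1$, and \eqref{e:rate} gives the bound. Finally, $\nu=n$ under (C), and $\E\theta=h/2$ under (R).
\end{proof}

The exponent cannot be improved in general. Suppose that no sample is ever rejected and that the balls in (A5) lie inside $U$. At iteration $j$ the root then acquires a following child with probability exactly $p/j$, whatever happened before. A complete node requires such a child, and $1-p/j\ge(1-1/j)^p$. Hence
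\[
Q_N\ge\prod_{j=1}^N\Big(1-\frac pj\Big)\ge(1-p)\,N^{-p}.
\]
In this case $Q_N$ has exact order $N^{-p}$ whenever $p<1$. This lower bound concerns following the given $\phi$; a different branch may reach a comparable cost sooner.

\subsection{Other Sampling Strategies}

The proof of Theorem~\ref{th:prob} uses uniform selection only through the bound $1/j$. Suppose instead that, whatever the past, each node is chosen at iteration $j$ with probability at least a deterministic number $s_j$, and that the planner is otherwise unchanged. The same proof gives $\rho\,Q_N\sum_{j\le N}s_ja_j\le T$. For example, a planner may choose uniformly with a fixed probability $\beta>0$, and otherwise use any other rule, such as that of RRT. Then $s_j=\beta/j$, and Theorem~\ref{th:cost} holds as stated.

\section{Summary and Discussion}
\label{s:summary}

Under Lipschitz continuity and positive clearance, asymptotic optimality of the uniform control-sampling planner rests on two facts. A branch that follows the reference control stays near the reference path. The time for which the tree follows that control is bounded, while the lower bounds on its expected increments form a divergent series unless the failure probability tends to zero.

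Like the original analysis, ours does not cover pruning or purely nearest-neighbor selection. Pruning may delete the most advanced following node, so that $X_j$ is no longer monotone. It would be interesting to find a progress measure that survives pruning and gives an equally short proof.

\end{document}
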